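\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\NP}{$\mathcal{NP}$}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}

\title{All Facets of the Complementarity Knapsack Polytope through a Light Pack, and Their Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{complementarity knapsack problem}, continuous variables share a knapsack constraint and are divided into sets, in each of which at most one variable may be positive. Del Pia, Linderoth and Zhu derived three families of cutting-planes from \emph{packs} and gave sufficient conditions for them to define facets. We call a pack \emph{light} if it uses the lightest variable of every set that it meets. We characterize all facets that contain a light pack, by means of one explicit family of inequalities and an exact formula for the dimensions of their faces. This family includes every facet-defining member of the three earlier ones, and it can have $p!$ facets through a single pack with $p$ elements. Nevertheless, it can be separated in polynomial time, over all light packs at once, by sorting and solving one linear program. We also prove the three conjectures of Del Pia et al.\ on the separation complexity of their inequalities.
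\end{abstract}

\section{Introduction}

We study the convex hull of the feasible region of the \emph{complementarity knapsack problem} (CKP). Its variables are divided into sets indexed by $M=\{1,\dots,m\}$, and set $i$ consists of the variables $x_{ij}$ with $j\in N_i=\{1,\dots,n_i\}$. For nonnegative data $a,b,c$, the problem reads
\begin{align}
\max\quad & \sum_{i\in M}\sum_{j\in N_i}c_{ij}x_{ij} \tag{CKP}\\
\text{s.t.}\quad & \sum_{i\in M}\sum_{j\in N_i}a_{ij}x_{ij}\le b, \label{eq:knap}\\
& x_{ij}x_{il}=0, \qquad i\in M,\ j\ne l\in N_i, \nonumber\\
& 0\le x_{ij}\le 1, \qquad i\in M,\ j\in N_i. \nonumber
\end{align}

De Farias, Johnson and Nemhauser \cite{FJN} began the study of this convex hull, and found two families of facets by lifting cover inequalities. De Farias, Kozyreff and Zhao \cite{FKZ} enlarged both families and found them effective in branch-and-cut. Del Pia, Linderoth and Zhu \cite{DLZ} then obtained three further families from packs, which are selections of variables from distinct sets with total weight below $b$. They gave sufficient conditions for these inequalities to define facets, conjectured that each family is \NP-complete to separate, and designed separation algorithms whose running time is exponential in $m$. We know of no later result on the facets of this polytope. The subsequent paper \cite{DLZ2} treats general conflict graphs through extended relaxations.

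Our main contribution is a complete classification that contains the three facet theorems of \cite{DLZ}. Every facet found there passes through the incidence vector of a \emph{light} pack, one that uses only the lightest variable of a set. We give an explicit family of valid inequalities that, together with nonnegativity, defines \emph{all} facets through such a vertex (Theorem~\ref{thm:main}), and we compute the dimension of the face of each member (Theorem~\ref{thm:dim}). This yields necessary and sufficient facet conditions for the families of \cite{DLZ}, and many new facets. A pack with $p$ elements generates $O(p^2)$ inequalities in \cite{DLZ}, whereas the largest possible number of nontrivial facets through a light pack of that size is $2^{\Theta(p\log p)}$. The classification has a natural limit: if a pack has just one element that is not the lightest of its set, then testing the validity of an inequality through it is co\NP-complete (Theorem~\ref{thm:conp}).

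Our second contribution concerns separation. We prove the three conjectures of \cite{DLZ} (Theorem~\ref{thm:npc}), and show that the first two families become polynomially separable once the point satisfies the knapsack and clique inequalities (Theorem~\ref{thm:poly12}). More importantly, our entire family can be separated in polynomial time (Theorem~\ref{thm:sep}), because the right pack can be found by sorting.

Several ingredients have precedents. Lifting under complementarity constraints is from \cite{FJN}. The use of packs for CKP is from \cite{DLZ}, and \cite{Ata} surveys their use in integer programming. Theorem~\ref{thm:main} is a sequence independence result in the spirit of \cite{Wol,GNS}, although its proof uses a knapsack multiplier in place of superadditivity. Choosing the support of a cut by a threshold rule is familiar from the separation of residual capacity inequalities \cite{AR}.

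Section~\ref{sec:not} fixes notation and recalls the results of \cite{DLZ}. Section~\ref{sec:comp} settles the conjectures. Section~\ref{sec:facets} classifies the facets, Section~\ref{sec:sep} separates them, and Section~\ref{sec:fut} lists open questions.

\section{Notation, assumptions, and previous work}\label{sec:not}

Our notation largely follows \cite{DLZ}. Let $S\subseteq\R^d$ be the feasible set of CKP, where $d=\sum_i n_i$, and let $PS=\conv(S)$. We write $ij$ for the pair $(i,j)$ and omit braces around singletons. Let $M_0=\{i\in M\mid n_i=1\}$. For a set $P$ of pairs, $M_P$ is the set of its first coordinates and $\chi^P\in\{0,1\}^d$ is its incidence vector. We write $v(T)=\sum_{i\in T}v_i$ and $z^+=\max\{z,0\}$, and we put
\[
w_i=a_{in_i},\qquad W_i(x)=\sum_{j\in N_i}a_{ij}x_{ij},\qquad X_i(x)=\sum_{j\in N_i}x_{ij}.
\]
The valid inequalities $X_i(x)\le1$, $i\in M$, are the \emph{clique inequalities}. In statements about complexity, all data are rational.

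\begin{assumption}
$b>0$, and $a_{i1}\ge\dots\ge a_{in_i}\ge0$ for every $i\in M$.
\end{assumption}

As in \cite{DLZ}, zero weights are allowed. The polytope $PS$ contains $0$ and a positive multiple of each unit vector, so it is full-dimensional.

\begin{lemma}[Lemma 2 in \cite{DLZ}]\label{lem:vertex}
A non-integral vertex of $PS$ has exactly one fractional component and satisfies \eqref{eq:knap} with equality.
\end{lemma}

\begin{definition}
A set $P=\{ip_i\mid i\in M_P\}$ is a \emph{pack} if its \emph{slack} $r=b-\sum_{ij\in P}a_{ij}$ is positive. It is \emph{light} if $p_i=n_i$ for all $i\in M_P$. A light pack is a \emph{maximal switching pack} \cite{DLZ} if $a_{i,n_i-1}>w_i+r$ for all $i\in M_P-M_0$.
\end{definition}

Thus the light packs are the sets $P(K)=\{in_i\mid i\in K\}$ with $w(K)<b$.

We now recall the three families of \cite{DLZ}. Let $P$ be a pack with slack $r$. With $B=M_P-M_0$, the inequality of type I is
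\begin{equation}\tag{I}\label{eq:I}
\sum_{i\in M_P}W_i(x)+r\sum_{i\in B}x_{ip_i}\le b+(|B|-1)r.
\end{equation}
Types II and III require $|M_P-M_0|\ge2$ and an index $i^*\in M_P-M_0$ with $p_{i^*}=n_{i^*}$. For these types, put
\[
B=M_P-M_0-i^*,\qquad \tau=\frac{w_{i^*}}{w_{i^*}+r},\qquad Z(x)=\sum_{j\in N_{i^*}}\max\{w_{i^*},\tau a_{i^*j}\}x_{i^*j}.
\]
Type III also uses an index $i'\in M_P\cap M_0$ and the number $R=r+(1-\tau)w_{i'}$. The inequalities are
\begin{align}
\sum_{i\in M_P-i^*}W_i(x)+Z(x)+r\sum_{i\in B}x_{ip_i}&\le b+(|B|-1)r, \tag{II}\label{eq:II}\\
\sum_{i\in M_P-i^*-i'}W_i(x)+Z(x)+\tau w_{i'}x_{i'1}+R\sum_{i\in B}x_{ip_i}&\le b+(|B|-1)R. \tag{III}\label{eq:III}
\end{align}

\begin{theorem}[Theorems 5--7 in \cite{DLZ}]\label{thm:old}
Inequalities \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III} are valid for $PS$. Suppose that $B\ne\emptyset$ and that the weights in $P$ are positive. If $P$ is a maximal switching pack, then \eqref{eq:II} defines a facet, and so does \eqref{eq:I} provided that $M_P\cap M_0\neq\emptyset$. If $P-i'1$ is a maximal switching pack, then \eqref{eq:III} defines a facet.
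\end{theorem}

\section{Separation complexity of complementarity pack inequalities}\label{sec:comp}

Conjectures 1--3 in \cite{DLZ} assert that the following problem is \NP-complete for each of the three types.

\medskip
\noindent\textbf{Problem SP}\\
\textbf{Input:} An instance of CKP and a point $x^*\notin S$.\\
\textbf{Question:} Does $x^*$ violate an inequality of the given type?
\medskip

We reduce from the \NP-complete \emph{partition problem} \cite{Karp}, which asks whether given positive integers $t_1,\dots,t_n$ with sum $2\theta$ have a subset with sum $\theta$. We may assume that $\theta\ge2$ is an integer and that $t_i\le\theta$ for all $i$.

\begin{theorem}\label{thm:npc}
For each of the types I, II and III, Problem SP is \NP-complete, even if $n_i\le2$ for all $i$, $x^*\in[0,1]^d$ and $a^Tx^*=b$.
\end{theorem}

\begin{proof}
The pack and the indices $i^*,i'$ form a certificate, so SP is in \NP. Given an instance of the partition problem, put $t_{n+1}=0$, $m=n+3$ and $b=3\theta+1$. For $i\le n+1$ let
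\[
(a_{i1},a_{i2})=(t_i,0),\qquad (x^*_{i1},x^*_{i2})=\Big(1,\,1-\frac{t_i}{\theta+1}\Big).
\]
The last two sets are singletons, with $a_{n+2,1}=2\theta$, $x^*_{n+2,1}=\frac{\theta+1}{2\theta}$, $a_{n+3,1}=0$ and $x^*_{n+3,1}=1$. Then $a^Tx^*=b$ and $x^*\notin S$.

For a pack $P$, let $T_j=\{i\le n+1\mid ij\in P\}$ for $j=1,2$. The violation of \eqref{eq:I} at $x^*$, that is, its left-hand side minus its right-hand side, equals
\[
t(T_2)\Big(1-\frac{r}{\theta+1}\Big)-(\theta-1)\chi^P_{n+2,1}.
\]
If $n+2\notin M_P$, then $r\ge\theta+1$ and the violation is not positive. Otherwise $r=\theta+1-t(T_1)$, and the violation is $\big(t(T_1)t(T_2)-\theta^2+1\big)/(\theta+1)$. As $T_1$ and $T_2$ are disjoint, this is positive exactly when $t(T_1)=t(T_2)=\theta$. Conversely, a partition of $\{1,\dots,n\}$ into two such sets, together with the element $(n+2,1)$, gives a pack with slack $1$. This proves the claim for type I.

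In this instance every choice of $i^*$ has $w_{i^*}=0$, so $\tau=0$. Hence \eqref{eq:II} is inequality \eqref{eq:I} of the pack $P-i^*2$, and \eqref{eq:III} is inequality \eqref{eq:I} of the pack $P-i^*2-i'1$. Conversely, the violated inequality obtained from a partition takes either form when we add $i^*=n+1$ and, for type III, $i'=n+3$ to the pack.
\end{proof}

The point in this reduction violates clique inequalities. The exponential algorithms of \cite{DLZ} assume that it does not, and for the first two types this assumption removes the difficulty.

\begin{theorem}\label{thm:poly12}
Let $x^*\ge0$ satisfy \eqref{eq:knap} and the clique inequalities. For each of the types I and II, one can in polynomial time find an inequality violated by $x^*$ or decide that there is none.
\end{theorem}

\begin{proof}
Put $v_i=W_i(x^*)$. For a pack $P$, put $\omega_i=a_{ip_i}$, and let $\epsilon_i=1-x^*_{ip_i}$ for $i\in B$ and $\epsilon_i=0$ for $i\in M_0$. The violation is $\varphi_P(r)$, where
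\[
\varphi_P(\rho)=\sum_{i\in M_P-i^*}(v_i-\omega_i-\rho\epsilon_i)+w_{i^*}\Big(\sum_{j\in N_{i^*}}\max\Big\{1,\frac{a_{i^*j}}{w_{i^*}+\rho}\Big\}x^*_{i^*j}-1\Big).
\]
For type I there is no $i^*$ and the last term is absent. On $\rho>0$, the function $\varphi_P$ is convex and at most $v(M_P)-\omega(M_P)$.

A violated inequality has $B\neq\emptyset$. It also has $\epsilon(B)<1$, because its left-hand side is at most $b+r(|B|-\epsilon(B))$. So all but at most one $i\in B$ satisfy $x^*_{ip_i}>1/2$, which determines $p_i$ by the clique inequalities. We therefore enumerate $i^*$ and one element $ip_i$ with $i\in B$. Call any other index $k$ \emph{free} if $k\in M_0$ or some $x^*_{kj}$ exceeds $1/2$. For a free index the numbers $\omega_k,\epsilon_k$ are known, and it remains to decide which free indices to use.

Suppose that some selection is violated. Among the most violated selections, let $P$ be a largest one. Let $r$ be its slack, let $-\sigma$ be a subgradient of $\varphi_P$ at $r$, and put
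\[
g_k=v_k-(1-\sigma)\omega_k-r\epsilon_k .
\]
Deleting a free $k\in M_P$ gives violation $\varphi_P(r+\omega_k)-v_k+\omega_k+(r+\omega_k)\epsilon_k\ge\varphi_P(r)-g_k$. Hence $g_k\ge0$.

Now suppose that a free $k\notin M_P$ has $g_k\ge0$. Letting $\rho\downarrow0$ in the subgradient inequality and using \eqref{eq:knap}, we get
\[
\sigma r<\varphi_P(r)+\sigma r\le v(M_P)-\omega(M_P)\le r-v_k .
\]
Thus $\sigma<1$ and $(1-\sigma)r>v_k\ge(1-\sigma)\omega_k$, so $\omega_k<r$. Adding $k$ therefore gives a pack, with violation $\varphi_P(r-\omega_k)+v_k-\omega_k-(r-\omega_k)\epsilon_k\ge\varphi_P(r)+g_k$. This contradicts the choice of $P$.

So $P$ uses exactly the free indices with $g_k\ge0$. The $g_k$ are affine functions of $(\sigma,r)\in\R^2$. Their $O(m^2)$ sign patterns can be listed from the corresponding arrangement of lines, and we test each of them.
\end{proof}

\section{The facet-defining inequalities through a light pack}\label{sec:facets}

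\subsection{Light pack inequalities}

We prescribe arbitrary nonnegative coefficients on a light pack and compute the best possible coefficients elsewhere. Call $\pi\in\R^m_+$ \emph{admissible} if $K=\supp(\pi)$ satisfies $r=b-w(K)>0$. For $\lambda\ge0$, define
\[
L(\lambda)=\{k\in K\mid\pi_k<\lambda w_k\},\qquad E(\lambda)=\{k\in K\mid\pi_k=\lambda w_k\},
\]
\[
G(\lambda)=r\lambda+\sum_{k\in K}(\lambda w_k-\pi_k)^+ .
\]
For $i\in K$, let $\lambda_i>0$ be the unique solution of $G(\lambda)+w_i\lambda=\pi_i$. Note that $\lambda_iw_i<\pi_i$.

\begin{definition}
The \emph{light pack inequality} of an admissible vector $\pi$ is
\begin{equation}\label{eq:lpi}
\alpha^Tx\le\pi(M),
\end{equation}
where $\alpha=\alpha(\pi)$ is given by $\alpha_{ij}=0$ for $i\notin K$ and
\begin{equation}\label{eq:alpha}
\alpha_{ij}=\pi_i+\max_{0\le\lambda\le\lambda_i}\big\{(a_{ij}-w_i)\lambda-G(\lambda)\big\}\qquad\text{for } i\in K,\ j\in N_i.
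\end{equation}
\end{definition}

Let $\mu_{ij}$ be the smallest maximizer in \eqref{eq:alpha}, and let $e_{ij}=a_{ij}-w_i-r$. The function being maximized is concave and piecewise linear, with left derivative $e_{ij}-w(L(\lambda))$ and right derivative $e_{ij}-w(L(\lambda)\cup E(\lambda))$. So each element $ij$ with $i\in K$ is of one of three kinds.
\begin{itemize}
\item It is \emph{small} if $e_{ij}\le0$. Then $\mu_{ij}=0$ and $\alpha_{ij}=\pi_i$.
\item It is \emph{medium} if $0<e_{ij}\le w(L(\lambda_i))$. Then $0<\mu_{ij}<\lambda_i$ and $w(L(\mu_{ij}))<e_{ij}\le w(L(\mu_{ij})\cup E(\mu_{ij}))$.
\item It is \emph{large} if $e_{ij}>w(L(\lambda_i))$. Then $\mu_{ij}=\lambda_i$ and $\alpha_{ij}=\lambda_ia_{ij}$.
\end{itemize}
In particular $\alpha_{in_i}=\pi_i$, so \eqref{eq:lpi} is tight at every light pack $P$ with $M_P\supseteq K$. The vector $\alpha(\pi)$ is positively homogeneous in $\pi$, and it is computed in polynomial time after sorting the ratios $\pi_k/w_k$.

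Put $\kappa_{ij}=\alpha_{ij}-\mu_{ij}a_{ij}=\pi_i-\mu_{ij}w_i-G(\mu_{ij})$. This number is nonnegative, and it is zero exactly when $ij$ is large. Let $x\in S$ have $x_{ij}>0$ for some $i\in K$, and let $\mu=\mu_{ij}$. Our proofs rest on the identity
\begin{equation}\label{eq:id}
\begin{split}
\pi(M)-\alpha^Tx={}&\mu\Big(b-\sum_{k\in K}W_k(x)\Big)+\kappa_{ij}(1-x_{ij})\\
&+\sum_{k\in K-i}\Big[(\pi_k-\mu w_k)^+-\sum_{l\in N_k}(\alpha_{kl}-\mu a_{kl})x_{kl}\Big].
\end{split}
\end{equation}
The terms in $x$ agree because $x_{il}=0$ for $l\neq j$. The constant on the right is $\mu b-G(\mu)+\sum_{k\in K}(\pi_k-\mu w_k)^+$, which equals $\pi(M)$.

For $i\in K$ and $j<n_i$, let $F_{ij}$ be the set of points $x\in S$ with $x_{ij}>0$, $\supp(x)\subseteq P(K-i)\cup ij$ and $\alpha^Tx=\pi(M)$.

\begin{lemma}\label{lem:tight}
If $ij$ is small, then $F_{ij}=\{\chi^{P(K-i)\cup ij}\}$. Otherwise, let $L=L(\mu_{ij})$ and $E=E(\mu_{ij})$. Then $F_{ij}$ consists of the points supported in $P(K-i)\cup ij$ with
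\[
x_{kn_k}=\begin{cases}0,&k\in L,\\ 1-y_k,&k\in E,\\ 1,&k\in K-L-E-i,\end{cases}
\qquad a_{ij}x_{ij}=w_i+r+w(L)+\sum_{k\in E}w_ky_k,
\]
where $y\in[0,1]^E$ satisfies $\sum_{k\in E}w_ky_k\le e_{ij}-w(L)$, with equality if $ij$ is medium. These points have $\sum_{k\in K}W_k(x)=b$. In all cases $F_{ij}\neq\emptyset$.
\end{lemma}

\begin{proof}
If $ij$ is small, the stated point is feasible, and it is the only tight one because $\alpha_{ij}=\pi_i$. Otherwise $\mu=\mu_{ij}>0$. For a feasible point with the given support, the $k$th bracket in \eqref{eq:id} is $(\pi_k-\mu w_k)^+-(\pi_k-\mu w_k)x_{kn_k}\ge0$. So the point is tight exactly when every term of \eqref{eq:id} vanishes. The brackets give the values of $x_{kn_k}$, and the first term gives the value of $a_{ij}x_{ij}$. The bound on $y$ says that $x_{ij}\le1$, and the second term forces $x_{ij}=1$ exactly when $ij$ is medium. A suitable $y$ exists because $e_{ij}-w(L)$ is positive, and is at most $w(E)$ in the medium case.
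\end{proof}

For a light pack $P$, let $S_P$ be the set of points of $S$ with at most one positive component outside $P$. It is a finite union of polytopes. We can now state the main theorem.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Every light pack inequality is valid for $PS$.
\item Let $P$ be a light pack, and let $\beta^Tx\le\beta_0$ be valid for $S_P$ and tight at $\chi^P$. Put $\pi_i=\beta_{in_i}$ for $i\in M_P$ and $\pi_i=0$ otherwise. Then $\pi$ is admissible, $\beta_0=\pi(M)$ and $\beta\le\alpha(\pi)$.
\item Every facet of $PS$ that contains $\chi^P$, for a light pack $P$, is defined by a nonnegativity constraint or by a light pack inequality with $\supp(\pi)\subseteq M_P$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $x\in S$. We may assume that $x_{ij}>0$ for some $i\in K$, and among these elements we choose $ij$ with $\mu=\mu_{ij}$ largest. If $k\in K-i$ and $x_{kl}>0$, then $\mu_{kl}\le\mu$ and $a_{kl}\ge w_k$, so
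\[
\alpha_{kl}-\mu a_{kl}=\pi_k-\mu w_k-(\mu-\mu_{kl})(a_{kl}-w_k)-G(\mu_{kl})\le(\pi_k-\mu w_k)^+ .
\]
As $X_k(x)\le1$, every bracket in \eqref{eq:id} is nonnegative. So are the other two terms.

2. The points $\chi^{P-in_i}$ show that $\pi\ge0$. Thus $\pi$ is admissible, and $\beta_0=\pi(M)=\beta^T\chi^{P(K)}$ for $K=\supp(\pi)$. If $i\notin K$, then $\chi^{P(K)}+\delta\chi^{ij}\in S_P$ for small $\delta>0$, so $\beta_{ij}\le0=\alpha_{ij}$. The vectors $\beta$ and $\alpha$ agree on $P(K)$. If $i\in K$ and $j<n_i$, take $x\in F_{ij}\subseteq S_P$. Then $(\beta_{ij}-\alpha_{ij})x_{ij}=\beta^Tx-\beta_0\le0$ and $x_{ij}>0$.

3. Apply part 2 to an inequality that defines the facet. Either $\beta=\alpha(\pi)$, or $\beta_{ij}<\alpha_{ij}$ for some $ij$. In the second case, part 1 shows that $x_{ij}=0$ on the facet.
\end{proof}

In the language of lifting, the trivial inequality $\sum_i\pi_ix_{in_i}\le\pi(M)$ has a unique maximal lifting, namely \eqref{eq:lpi}.

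\subsection{A necessary and sufficient facet condition}

Fix an admissible $\pi\neq0$ and let $P=P(K)$. Let $\hat F$ be the set of points of $S_P$ at which \eqref{eq:lpi} is tight. It is the union of the sets $F_{ij}$ and of the set $F_0$ of points of $S_P$ that equal $1$ on $P$.

\begin{lemma}\label{lem:pert}
Suppose that $\eta^T(x-\chi^P)\le0$ for all $x\in\hat F$. Then $(\alpha+\delta\eta)^T(x-\chi^P)\le0$ is valid for $PS$ for all sufficiently small $\delta>0$.
\end{lemma}

\begin{proof}
Each of the finitely many vertices of $\conv(S_P)$ lies in $\hat F$ or satisfies $\alpha^T(x-\chi^P)<0$. So the inequality is valid for $S_P$ when $\delta$ is small. By parts 1 and 2 of Theorem~\ref{thm:main}, it is then valid for $PS$.
\end{proof}

Let $U(\pi)$ be the linear space of vectors $u\in\R^K$ that satisfy the following conditions. It contains the constant vectors.
\begin{itemize}
\item[(U1)] If $i\in K$ and $i1$ is large, then
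\[
u_k=\frac{\sum_{l\in L(\lambda_i)\cup i}\pi_lu_l}{\pi(L(\lambda_i)\cup i)}\qquad\text{for all }k\in E(\lambda_i).
\]
\item[(U2)] If $ij$ is medium and $e_{ij}<w(L(\mu_{ij})\cup E(\mu_{ij}))$, then $u$ is constant on $E(\mu_{ij})$.
\end{itemize}

\begin{theorem}\label{thm:dim}
For every admissible $\pi\ne0$, the face of $PS$ defined by \eqref{eq:lpi} has dimension $d-\dim U(\pi)$. In particular, it is a facet if and only if all vectors in $U(\pi)$ are constant.
\end{theorem}

\begin{proof}
Let $V$ be the space of vectors $\beta$ with $\beta^T(x-\chi^P)=0$ on the face. The face has dimension $d-\dim V$. By Lemma~\ref{lem:pert} with $\eta=\pm\beta$, we have $\beta\in V$ as soon as this equation holds on $\hat F$. On $F_0$ it says that $\beta_{ij}=0$ for all $i\notin K$.

Write $\beta_{kn_k}=\pi_ku_k$ for $k\in K$, and consider the equation on $F_{ij}$. If $ij$ is small, it says that $\beta_{ij}=\pi_iu_i$. Otherwise, at the point of Lemma~\ref{lem:tight} with parameter $y$, it reads $\beta_{ij}x_{ij}=\sum_{l\in L\cup i}\pi_lu_l+\sum_{k\in E}\pi_ku_ky_k$. The vector $\alpha$ satisfies the same equation with $u\equiv1$, so it is equivalent to
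\begin{equation}\label{eq:ratio}
\frac{\beta_{ij}}{\alpha_{ij}}=\frac{\sum_{l\in L\cup i}\pi_lu_l+\sum_{k\in E}\pi_ku_ky_k}{\pi(L\cup i)+\sum_{k\in E}\pi_ky_k}.
\end{equation}
Hence $u$ determines $\beta\in V$. Moreover, $u$ arises from some $\beta\in V$ if and only if the right-hand side of \eqref{eq:ratio} is independent of $y$ for every medium or large $ij$.

\smallskip\noindent\textbf{Case 1:} $ij$ is large. Then $y$ can be $0$ or a small positive multiple of any unit vector. So the ratio is constant exactly when each $u_k$, $k\in E$, equals its value at $y=0$. Set $i$ has a large element exactly when $i1$ is large, so this is (U1).

\smallskip\noindent\textbf{Case 2:} $ij$ is medium. If $e_{ij}=w(L\cup E)$, then $y$ is unique and there is no condition. Otherwise, since $\pi_k=\mu_{ij}w_k$ on $E$, the allowed vectors $y$ affinely span a hyperplane on which $\sum_{k\in E}\pi_ky_k$ is constant. The ratio is constant exactly when $(\pi_ku_k)_{k\in E}$ is a multiple of $(\pi_k)_{k\in E}$. This is (U2).

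\smallskip
Thus $\beta\mapsto u$ is an isomorphism from $V$ to $U(\pi)$.
\end{proof}

As a first application, we replace the sufficient conditions of Theorem~\ref{thm:old} by exact ones.

\begin{corollary}\label{cor:iff}
Consider an inequality of type I, II or III with $|M_P|\ge2$, $B\neq\emptyset$ and $w_i>0$ for all $i\in M_P$. Let $\Delta=w_{i'}$ for type III and $\Delta=0$ otherwise. The inequality defines a facet if and only if
\begin{enumerate}
\item $P$ is light;
\item $a_{i,n_i-1}\ge w_i+r+\Delta$ and $a_{i1}>w_i+r+\Delta$ for all $i\in B$;
\item $M_P\cap M_0\neq\emptyset$ for type I, and $a_{i^*1}>w_{i^*}+r$ for type III.
\end{enumerate}
Even without the three hypotheses, every facet-defining inequality of type I, II or III is a light pack inequality.
\end{corollary}

\begin{proof}
Put $R=r$ for types I and II. We first argue without the hypotheses. Suppose that $p_k<n_k$ for some $k$, so that $k\in B$, and let $x\in S$ have $x_{kn_k}>0$. If $x_{ip_i}=0$ for some $i\in B-k$, the left-hand side at $x$ is at most $b+(|B|-2)R$, and $x$ is not tight. Otherwise, replace $x_{kn_k}$ by $0$ and $x_{kp_k}$ by $1$, and let $s\ge0$ be the added weight. For type I the new point has weight at most $b-r$ on the sets in $M_P$. For types II and III it has weight at most $b-r-w_{i^*}$ on the sets in $M_P-i^*$. So we restore feasibility by setting the variables outside $M_P$ to zero and removing weight at most $s$ from set $i^*$. The coefficients of $Z$ are at most the corresponding weights, so the left-hand side has grown by at least $(s+R)-s>0$. By validity, $x$ was not tight. Thus $x_{kn_k}=0$ on the face. As the right-hand side is positive, the face is not a facet.

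Now let $P$ be light. The inequality is tight at $\chi^P$. Let $\pi$ be the vector of its coefficients on $P$. All its coefficients are nonnegative, so by Theorems~\ref{thm:main} and~\ref{thm:dim} it defines a facet exactly when it coincides with \eqref{eq:lpi} and $\dim U(\pi)=1$. This proves the last assertion.

Under the three hypotheses, $K=M_P$, $G(1)=R$ and $w(L(1))=\Delta$. Also $E(1)=M_P-B$, with $i'$ removed for type III. We get $\lambda_i=1$ for $i\in B$, and $\lambda_{i^*}=\tau$ with $L(\tau)=\emptyset$. So the coefficients of set $i^*$ always agree with \eqref{eq:alpha}. For $i\in B$ and $j<n_i$, we have $\alpha_{ij}=a_{ij}$ exactly when $\lambda=1$ is a maximizer in \eqref{eq:alpha}, that is, when $e_{ij}\ge\Delta$. This is the first half of condition 2.

Condition (U2) is void, since $|L(1)|\le1$. For $i\in B$, the variable $u_i$ occurs in (U1) exactly when $e_{i1}>\Delta$ and $E(1)\ne\emptyset$. As $|K|\ge2$, both are necessary for a facet. They are the second half of condition 2 and condition 3 for type I. When they hold, the equations (U1) for $i\in B$ say that $u$ is constant on $E(1)$, and they express each $u_i$, $i\in B$, through this constant and, for type III, $u_{i'}$. This settles types I and II. For type III the only other possible equation is $u_{i'}=u_{i^*}$, and it is present exactly when $e_{i^*1}>0$.
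\end{proof}

\subsection{Facets from trees}

Next we give a direct way to produce vectors $\pi$ that meet the condition of Theorem~\ref{thm:dim}.

\begin{definition}
Let $K\neq\emptyset$ satisfy $w(K)<b$ and $w_k>0$ for all $k\in K$. A \emph{pack tree} on $K$ is a rooted tree whose nodes are the blocks of a partition of $K$. Every node without children must be a singleton, and every node $D$ other than the root has a chosen \emph{head} $h(D)\in D$.
\end{definition}

\begin{theorem}\label{thm:tree}
The nodes of a pack tree have labels $\rho_D$, with label $1$ at the root, such that the vector $\pi$ supported on $K$ and given by $\pi_k=\rho_Dw_k$ for $k\in D$ satisfies
\begin{equation}\label{eq:tree}
\rho_D=\rho_{D'}+G(\rho_{D'})/w_{h(D)}
\end{equation}
whenever $D'$ is the parent of $D$. If $e_{h(D),1}>w(L(\rho_{D'}))$ for all such pairs, then the light pack inequality of $\pi$ defines a facet.
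\end{theorem}

\begin{proof}
Label the root. Repeatedly take the unprocessed labeled node $D'$ with smallest label, and label its children by \eqref{eq:tree}, evaluating $G(\rho_{D'})$ over the nodes already processed. Children get larger labels than their parents. So the nodes processed later have labels at least $\rho_{D'}$ and do not contribute to $G(\rho_{D'})$. Hence \eqref{eq:tree} holds for the final vector $\pi$.

Equation \eqref{eq:tree} says that $\lambda_{h(D)}=\rho_{D'}$. So $D'\subseteq E(\lambda_{h(D)})$, and by hypothesis (U1) applies to every head. Let $u\in U(\pi)$. Then $u$ is constant on each node with a child, and therefore on each node. After subtracting a constant, $u=0$ on the root. If $u\ne0$, let $D$ be a node with smallest label on which $u$ is nonzero. Then $u$ vanishes on its parent $D'$ and on $L(\rho_{D'})$, so (U1) gives $u_{h(D)}=0$, a contradiction.
\end{proof}

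Up to scaling, the facets of Theorem~\ref{thm:old} come from three particular trees, whose leaves are the elements of $B$. Types I and II are stars with root $M_P-B$. Type III has root $\{i'\}$ and one further inner node $M_P-B-i'$, with head $i^*$. Already the general star gives new facets.

\begin{corollary}\label{cor:star}
Let $P$ be a light pack with positive weights and slack $r$, and partition $M_P$ into nonempty sets $A$ and $B$. Then
\[
\sum_{i\in A}\sum_{j\in N_i}w_i\max\Big\{1,\frac{a_{ij}}{w_i+r}\Big\}x_{ij}+\sum_{i\in B}\sum_{j\in N_i}\max\{w_i+r,a_{ij}\}x_{ij}\le b+(|B|-1)r
\]
is valid for $PS$. It defines a facet if and only if $a_{i1}>w_i+r$ for all $i\in B$.
\end{corollary}

\begin{proof}
The star with root $A$ gives $\pi_i=w_i$ on $A$ and $\pi_i=w_i+r$ on $B$. Then $L(1)=\emptyset$ and $\lambda_i=\pi_i/(w_i+r)\le1$, so the inequality is \eqref{eq:lpi}. Sufficiency follows from Theorem~\ref{thm:tree}. If $i\in B$ has $e_{i1}\le0$, then $u_i$ occurs in neither (U1) nor (U2), and $\dim U(\pi)\ge2$.
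\end{proof}

The case $|B|=1$ is the second family of facets in \cite{FJN}. For every maximal switching pack with positive weights, Corollary~\ref{cor:star} gives at least $2^{|M_P-M_0|}-2$ distinct facets.

\begin{example}
Example 3 in \cite{DLZ} has the knapsack constraint
\[
x_{11}+6x_{21}+(14x_{31}+10x_{32})+(13x_{41}+9x_{42})+(12x_{51}+8x_{52})\le36 .
\]
Take $K=M$, so that $r=2$ and $e_{31}=e_{41}=e_{51}=2$. Let the root $\{1\}$ have children $\{2,3\}$, with head $3$, and $\{5\}$, and let $\{4\}$ be a child of $\{2,3\}$. These four nodes get the labels $1$, $6/5$, $5/4$ and $67/45$. As $w(L(6/5))=1<2$, Theorem~\ref{thm:tree} applies. After scaling by $5$ we get the facet
\[
5x_{11}+36x_{21}+(70x_{31}+60x_{32})+(78x_{41}+67x_{42})+(60x_{51}+50x_{52})\le218,
\]
which is not of type I, II or III. \hfill$\diamond$
\end{example}

\begin{corollary}\label{cor:count}
Apart from nonnegativity constraints, at most $(2p+1)^{2p}$ facets contain a given light pack with $p$ elements. For each $p\ge2$, there is a maximal switching pack with $p$ elements that lies on at least $p!$ such facets.
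\end{corollary}

\begin{proof}
Substitute $u_k=z_k/\pi_k$. Since $\pi(L(\lambda_i)\cup i)=\lambda_i\big(r+w(L(\lambda_i)\cup i)\big)$, the equations in (U1) become
\[
z_k\big(r+w(L(\lambda_i)\cup i)\big)=w_k\,z(L(\lambda_i)\cup i),
\]
and (U2) says that $z_k/w_k$ is constant on $E(\mu_{ij})$. This system depends only on $K$ and on the weak order of the $2|K|$ numbers $\lambda_k$ and $\pi_k/w_k\in(0,\infty]$. There are at most $(2p+1)^{2p}$ possibilities, and for a facet the system determines $\pi$ up to scaling.

For the lower bound, take $m=p$, $b=p+1$, $(a_{i1},a_{i2})=(p+1,1)$ for all $i$, and $K=M$. Every path of singletons satisfies the hypothesis of Theorem~\ref{thm:tree}, because $e_{i1}=p-1$ and $w(L(\rho_{D'}))\le p-2$. The coefficients $\pi_i$ increase strictly along the path, so the $p!$ paths give distinct facets.
\end{proof}

\subsection{Packs that are not light}

In general, a facet need not contain a light pack. In two classes of instances, however, Theorem~\ref{thm:main} describes the whole polytope.

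\begin{corollary}\label{cor:hull}
Suppose that $|M-M_0|=1$, or that $a_{ij}\ge b$ whenever $j<n_i$. Then $PS$ is described by $x\ge0$, \eqref{eq:knap} and the light pack inequalities.
\end{corollary}

\begin{proof}
Let $\beta^Tx\le\beta_0$ define a facet that is not defined by \eqref{eq:knap} or by a nonnegativity constraint. It has a vertex with $a^Tx<b$. By Lemma~\ref{lem:vertex}, this vertex is $\chi^P$ for a pack $P$. If $P$ is light, as it must be under the second hypothesis, then Theorem~\ref{thm:main} applies. Otherwise $M-M_0=\{i\}$ with $i\in M_P$. Since $\chi^P$ maximizes $\beta^Tx$, we have $\beta_{k1}\ge0$ for $k\in M_P-i$ and $\beta_{k1}\le0$ for $k\notin M_P$. Some $x\in S$ on the facet has $x_{in_i}>0$. This forces $\beta_{in_i}\ge0$, and so $\beta_0=\beta^Tx\le\beta^T\chi^{P(M_P)}$. Hence the facet contains the light pack $P(M_P)$.
\end{proof}

By Theorem~\ref{thm:main}, an inequality that is tight at a light pack is valid exactly when $\pi\ge0$ and $\beta\le\alpha(\pi)$. Unless $\mathcal P=\mathcal{NP}$, no such polynomial test exists one step beyond light packs.

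\begin{theorem}\label{thm:conp}
Given a pack $P$ with $p_i=n_i$ for all but one $i\in M_P$, and an inequality that is tight at $\chi^P$, it is co\NP-complete to decide whether the inequality is valid for $PS$.
\end{theorem}

\begin{proof}
A violating vertex certifies invalidity, and it has polynomial size by Lemma~\ref{lem:vertex}. Given an instance of the partition problem, let $m=n+1$, $t_m=\theta$, $b=m+\theta+\frac12$, and $(a_{i1},a_{i2})=(1+t_i,1)$ for all $i$. Let $P=\{i2\mid i\le n\}\cup m1$ and $H=4\theta(\theta+1)$. The inequality
\[
H\sum_{i\in M}X_i(x)+\sum_{i\le n}t_ix_{i1}+(\theta-1)x_{m1}\le Hm+\theta-1
\]
is tight at $\chi^P$. It holds at every $x\in S$ with $\sum_iX_i(x)\le m-\frac1{2\theta+2}$. This covers the integral points that leave a set unused. It also covers the non-integral vertices, since by Lemma~\ref{lem:vertex} their fractional component has $a_{ij}x_{ij}\le a_{ij}-\frac12$, and $a_{ij}\le\theta+1$. The remaining vertices are integral points that use every set. Such a point, with $T=\{i\mid x_{i1}=1\}$, is feasible exactly when $t(T)\le\theta$. It then violates the inequality exactly when $m\notin T$ and $t(T)=\theta$.
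\end{proof}

\section{Exact separation in polynomial time}\label{sec:sep}

In this section $x^*\ge0$ satisfies \eqref{eq:knap}. We do not assume the clique inequalities. By homogeneity, $x^*$ violates a light pack inequality if and only if
\begin{equation}\label{eq:z}
z^*=\max\{\alpha(\pi)^Tx^*\mid \pi\text{ admissible},\ \pi(M)=1\}
\end{equation}
exceeds $1$. We first solve this problem over a fixed light pack. For $K\neq\emptyset$ with $w(K)<b$, consider
\begin{equation}\label{eq:LP}
\begin{aligned}
\max_{\beta,\nu\ge0}\quad&\sum_{i\in K}\sum_{j\in N_i}\beta_{ij}x^*_{ij}\\
\text{s.t.}\quad&\sum_{i\in K}\beta_{in_i}=1,\\
&b\nu_{ij}+(\beta_{ij}-a_{ij}\nu_{ij})^++\sum_{k\in K-i}(\beta_{kn_k}-w_k\nu_{ij})^+\le1,\quad i\in K,\ j<n_i.
\end{aligned}
\end{equation}
We set $\beta_{ij}=0$ for $i\notin K$. With one extra variable for each positive part, this is a linear program with $O(md)$ variables and constraints.

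\begin{lemma}\label{lem:LP}
Problem \eqref{eq:LP} has an optimal solution. For any optimal $\beta$, the vector $\pi=(\beta_{in_i})_{i\in M}$ is optimal for \eqref{eq:z} under the restriction $\supp(\pi)\subseteq K$.
\end{lemma}

\begin{proof}
By linear programming duality, the constraint for $ij$ holds for some $\nu_{ij}\ge0$ exactly when $\beta^Tx\le1$ for all $x\in S$ supported in $P(K-i)\cup ij$. At the other points of $S_{P(K)}$, the inequality $\beta^Tx\le1$ follows from $\beta\ge0$ and the normalization. By Theorem~\ref{thm:main}, every vector $\alpha(\pi)$ in the restricted problem is therefore feasible for \eqref{eq:LP}, and every feasible $\beta$ is at most the corresponding $\alpha(\pi)$. The feasible region is nonempty and compact and $x^*\ge0$, so the claim follows.
\end{proof}

In particular, the maximum in \eqref{eq:z} is attained whenever a nonzero admissible vector exists. Although there can be exponentially many light packs, only one of them has to be examined. Define
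\[
K^*=\big\{i\in M\ \big|\ w(\{k\in M\mid X_k(x^*)\ge X_i(x^*)\})<b\big\}.
\]
Looking at an index in $K^*$ with smallest $X_i(x^*)$, we see that $w(K^*)<b$.

\begin{lemma}\label{lem:greedy}
If $z^*>1$, then every optimal solution $\pi$ of \eqref{eq:z} has $\supp(\pi)\subseteq K^*$.
\end{lemma}

\begin{proof}
Let $K=\supp(\pi)$, $P=P(K)$ and $r=b-w(K)$. Choose $i\in K$ with $X_i(x^*)$ smallest, and define $\eta$ by
\[
\eta^Tx=\sum_{k\in K}W_k(x)+rX_i(x).
\]
Then $\eta^T\chi^P=b$. By Lemma~\ref{lem:tight}, each $x\in\hat F$ either has $\sum_{k\in K}W_k(x)=b$, or has $X_k(x)=1$ for all $k\in K$. In both cases $\eta^Tx\ge b$. By Lemma~\ref{lem:pert} applied to $-\eta$, there is $\delta\in(0,1/b)$ such that
\[
(\alpha(\pi)-\delta\eta)^Tx\le1-\delta b
\]
is valid for $PS$. This inequality is tight at $\chi^P$. So Theorem~\ref{thm:main} gives an admissible $\pi'$ with $\pi'(M)=1-\delta b$ and $\alpha(\pi)-\delta\eta\le\alpha(\pi')$. By the definition of $z^*$,
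\[
z^*-\delta\eta^Tx^*\le\alpha(\pi')^Tx^*\le z^*(1-\delta b).
\]
Hence $\eta^Tx^*\ge z^*b>b$.

Let $D=\{k\notin K\mid X_k(x^*)\ge X_i(x^*)\}$. Since $x^*$ satisfies \eqref{eq:knap},
\[
rX_i(x^*)>b-\sum_{k\in K}W_k(x^*)\ge\sum_{k\in D}W_k(x^*)\ge w(D)X_i(x^*).
\]
Thus $w(D)<r$, that is, $w(K\cup D)<b$. As $K\cup D=\{k\mid X_k(x^*)\ge X_i(x^*)\}$, every element of $K$ belongs to $K^*$.
\end{proof}

\begin{algorithm}[H]
\caption{Exact separation of light pack inequalities}\label{alg}
\textbf{Input:} An instance of CKP and a point $x^*\ge0$ that satisfies \eqref{eq:knap}.\\
\textbf{Output:} A violated light pack inequality, or ``none''.
\begin{algorithmic}[1]
\State Sort $M$ by nonincreasing $X_i(x^*)$ and compute $K^*$.
\If{$K^*=\emptyset$} \Return ``none''. \EndIf
\State Solve \eqref{eq:LP} with $K=K^*$, and set $\pi_i=\beta_{in_i}$ for $i\in M$.
\If{$\alpha(\pi)^Tx^*>1$} \Return $\alpha(\pi)^Tx\le1$. \EndIf
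\State \Return ``none''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sep}
Algorithm~\ref{alg} runs in polynomial time. If $x^*$ violates a light pack inequality, the algorithm returns one that attains $z^*$. At the cost of $d$ further linear programs, the returned inequality can be chosen to define a facet of $PS$.
\end{theorem}

\begin{proof}
The first two claims follow from Lemmas~\ref{lem:LP} and~\ref{lem:greedy}. For the third, compute the lexicographically largest optimal $\beta$ in \eqref{eq:LP}. Then $\beta=\alpha(\pi)$. Let $Q=\{\gamma\in\R^d\mid\gamma^Tx\le1\text{ for all }x\in PS\}$, and let $Q'$ be its face $\gamma^T\chi^{P(K^*)}=1$. By Theorem~\ref{thm:main}, we have $\beta\in Q'$, and every $\gamma\in Q'$ is at most some vector that is feasible for \eqref{eq:LP}. So $\beta$ is the lexicographically largest maximizer of $\gamma^Tx^*$ over $Q'$, and hence a vertex of $Q$. Therefore $\beta^Tx=1$ at $d$ linearly independent vertices of $PS$.
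\end{proof}

Consider the relaxation of $PS$ given by $x\ge0$, \eqref{eq:knap} and all facets that contain a light pack. It lies inside every facet-defining inequality of type I, II or III. By Theorems~\ref{thm:main} and~\ref{thm:sep} and the equivalence of separation and optimization \cite{GLS}, a linear function can be optimized over this relaxation in polynomial time.

\section{Future directions}\label{sec:fut}

We have not tested light pack inequalities computationally. For use in branch-and-cut, it would help to solve \eqref{eq:LP} by a combinatorial method. Two theoretical questions also remain. Does the relaxation at the end of Section~\ref{sec:sep} have an extended formulation of polynomial size? Does Theorem~\ref{thm:poly12} extend to type III, where the violation need not be convex in the slack?

\begin{thebibliography}{10}

\bibitem{Ata} A.~Atamt\"urk. Cover and pack inequalities for (mixed) integer programming. \emph{Annals of Operations Research}, 139:21--38, 2005.

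\bibitem{AR} A.~Atamt\"urk and D.~Rajan. On splittable and unsplittable flow capacitated network design arc-set polyhedra. \emph{Mathematical Programming}, 92:315--333, 2002.

\bibitem{FJN} I.~R. de Farias, E.~L. Johnson, and G.~L. Nemhauser. Facets of the complementarity knapsack polytope. \emph{Mathematics of Operations Research}, 27:210--226, 2002.

\bibitem{FKZ} I.~R. de Farias, E.~Kozyreff, and M.~Zhao. Branch-and-cut for complementarity-constrained optimization. \emph{Mathematical Programming Computation}, 6:365--403, 2014.

\bibitem{DLZ} A.~Del Pia, J.~Linderoth, and H.~Zhu. New classes of facets for complementarity knapsack problems. arXiv:2203.02873, 2022.

\bibitem{DLZ2} A.~Del Pia, J.~Linderoth, and H.~Zhu. Relaxations and cutting planes for linear programs with complementarity constraints. arXiv:2208.01244, 2022.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

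\bibitem{GNS} Z.~Gu, G.~L. Nemhauser, and M.~W.~P. Savelsbergh. Sequence independent lifting in mixed integer programming. \emph{Journal of Combinatorial Optimization}, 4:109--129, 2000.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{Wol} L.~A. Wolsey. Valid inequalities and superadditivity for 0--1 integer programs. \emph{Mathematics of Operations Research}, 2:66--77, 1977.

\end{thebibliography}

\end{document}
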